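# Two diagonals determine a Markov random geometric graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov Random Geometric Graph (MRGG), latent points follow a random walk on a sphere and each new node is tested for a link with every earlier node. We ask how much of this past is needed to learn the model. If a node is tested only against its predecessor, a single number can be learned. We prove that testing it against its last two predecessors determines the envelope function, the latitude function and the latent dimension. This holds for strictly increasing envelopes without zero eigenvalues and positive latitude functions. For polynomial envelopes, no bounded window is enough.

We also measure the cost of a bounded window. For every envelope of bounded variation, the minimax risk for the latitude decays more slowly than any power of the number of nodes. For the Gaussian envelope it lies between two powers of a logarithm. As an application, we obtain an exact and consistent test for a Markovian dynamic.

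## 1 Introduction

Duchemin and De Castro [1] introduced the MRGG as a model of growing networks. Fix $d\ge3$, a Borel *envelope* $\mathbf p:[-1,1]\to[0,1]$, and a probability measure $\mu$ on $[-1,1]$. The density $f_{\mathcal L}$ of $\mu$, when it exists, is the *latitude function*. Draw $X_1$ uniformly on $\mathbb S^{d-1}$ and set
$$X_{i+1}=r_iX_i+\sqrt{1-r_i^2}\,Y_i ,$$
where the $r_i$ are i.i.d. with law $\mu$ and $Y_i$ is a fresh uniform unit vector orthogonal to $X_i$. Given the latent points, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\mathbf p(\langle X_i,X_j\rangle)$.

**Growth with a bounded memory.** The estimators of [1] use the spectrum of the whole matrix $A$, so each node must be compared with all earlier ones. Suppose instead that a node meets only its last $w$ predecessors. We then observe the *$w$-band*
$$(A_{ij})_{0<j-i\le w}.$$
Does the law of some bounded band determine the model, and how small can $w$ be?

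There is reason to expect that no bounded band does. Each $r_i$ influences at most $w(w+1)/2$ observed bits, so latent distances cannot be estimated consistently. Moreover, a fixed number of tosses of a coin with a random bias reveals only finitely many moments of the bias [15]. For $w=1$ this reasoning is correct: the $A_{i,i+1}$ are i.i.d. and reveal only $\int\mathbf p\,d\mu$.

**What the band contains.** The reasoning fails at $w=2$.

- Two bits per node determine $(d,\mathbf p,\mu)$ within a large nonparametric class (Theorem 1).
- For a known absolutely monotone envelope, either $w=2$ identifies $\mu$ or no finite $w$ does. The second case occurs exactly for polynomials (Theorem 2).
- No bounded window gives a polynomial rate over a smoothness class (Theorem 3). For the Gaussian envelope, two diagonals give a logarithmic rate (Theorem 4), and the rate $n^{-1/2}$ in finite mixture families (Proposition 1).

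**Previous works.** The closest work is [1], which extends the spectral methods of [2, 3] to Markovian latent points. It uses all $\binom n2$ entries. Its $L^2$ guarantee concerns polynomial envelopes, and it leaves open a guarantee for the latitude. Recent results recover latent distances [4, 5] or distinguish latent manifolds at bounded degree [6]. They concern independent latent points, with all pairs observed.

The band is a hidden Markov process with a continuous state and finitely many output symbols. The identifiability results of [7, 8] need finitely many hidden states, and those of [9, 10] need observations as rich as the latent variable. We know of no earlier study of bands of an MRGG.

Several of our tools have precedents. Operator products represent one-dependent processes in [11], and injectivity assumptions are central in [9]. Lemma 2 adapts a device from graph limit theory, where paths of all lengths are combined to simulate a missing graph operation [12, 13]. The counting in Theorem 3 is in the spirit of Mandache's instability argument [14]. Passing from moments to the Wasserstein distance is standard [15].

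**Outline.** Section 2 treats identification, Section 3 estimation and Section 4 testing. Section 5 discusses the assumptions and what remains open. The longer proofs are in the Appendix.

**Notations.** Let $\pi$ be the uniform law on $\mathbb S^{d-1}$. Let $\omega$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(d-3)/2}$. The latent points are independent exactly when $\mu=\omega$.

Let $(e_k)_{k\ge0}$ be the orthonormal Gegenbauer polynomials of $\omega$. They satisfy $\|e_k\|_\infty=e_k(1)=\sqrt{d_k}$, where $d_k=O(k^{d-2})$ is the dimension of the spherical harmonics of degree $k$. The eigenvalues of the envelope are $p_k=d_k^{-1/2}\int\mathbf p\,e_k\,d\omega$, and they tend to $0$. For smooth $\mathbf p$, Rodrigues' formula gives
$$p_k=\frac{\Gamma(\frac{d-1}2)}{2^k\,\Gamma(k+\frac{d-1}2)}\int \mathbf p^{(k)}(t)(1-t^2)^k\,\omega(dt).\tag{1}$$
We refer to [17] for this background. We write $\phi_*\mu$ for an image measure and $W_1$ for the Wasserstein distance. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they do not depend on $n$ or $\mu$.

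## 2 Nonparametric identification from two diagonals

### 2.1 The operator of the second diagonal

Write $a_i=A_{i,i+1}$ and $b_i=A_{i,i+2}$. Let $u$ be a coordinate of a uniform point of $\mathbb S^{d-2}$, and set
$$\kappa(r,s)=\mathbb E\,\mathbf p\big(rs+u\sqrt{1-r^2}\sqrt{1-s^2}\big),\qquad \kappa\nu(r)=\int\kappa(r,s)\,\nu(ds).$$
The kernel $\kappa$ is symmetric and $\kappa(1,s)=\mathbf p(s)$. The Funk–Hecke formula, applied to a zonal harmonic, reads
$$\int\kappa(r,s)e_k(s)\,\omega(ds)=p_ke_k(r)\qquad\text{for all }r\in[-1,1].\tag{2}$$
On $L^2(\mu)$, let $K$ be the integral operator with kernel $\kappa$ and let $M$ be multiplication by $\mathbf p$. Both are self-adjoint contractions.

**Lemma 1.** *Given $(r_i)$, the variables $a_i,b_i$, $i\ge1$, are independent, with means $\mathbf p(r_i)$ and $\kappa(r_i,r_{i+1})$. Hence, for $\epsilon_i\in\{0,1\}$,*
$$\mathbb E\big[a_1^{\epsilon_1}b_1a_2^{\epsilon_2}\cdots b_ma_{m+1}^{\epsilon_{m+1}}\big]=\big\langle 1,M^{\epsilon_1}KM^{\epsilon_2}\cdots KM^{\epsilon_{m+1}}1\big\rangle .\tag{3}$$

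*Proof.* Write $X_i=r_iX_{i+1}+\sqrt{1-r_i^2}\,Z_i$, with $Z_i$ a unit vector orthogonal to $X_{i+1}$. Then
$$\langle X_i,X_{i+2}\rangle=r_ir_{i+1}+u_i\sqrt{1-r_i^2}\sqrt{1-r_{i+1}^2},\qquad u_i=\langle Z_i,Y_{i+1}\rangle .$$
Given all the $r_j$ and the walk up to time $i+1$, the variable $u_i$ has the law of $u$. So the $u_i$ are i.i.d. and independent of $(r_j)$, which gives both claims. ∎

Each pair of nodes is tested once, so the products in (3) never contain two adjacent factors $M$. The next lemma recovers the missing products.

**Lemma 2.** *Among models in which $K$ is injective, the law of the 2-band determines $\langle1,M^j1\rangle$ and $\langle 1,M^jKM^l1\rangle$ for all $j,l\ge0$.*

*Proof.* Let $Q_N=I-(I-K^2)^N$. This is a polynomial in $K$ without constant term. Since $K$ is an injective self-adjoint contraction, the spectral theorem gives $\|Q_N\|\le1$ and $Q_N\to I$ strongly.

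Replace each $M$ by $MQ_N$ in the quantity of interest. The result is a linear combination of the numbers (3), with coefficients that do not depend on the model. It converges to that quantity as $N\to\infty$. ∎

For example,
$$\int\mathbf p^2\,d\mu=\lim_{N\to\infty}\sum_{i=1}^N(-1)^{i-1}\binom Ni\,\mathbb E[a_1\,b_1b_2\cdots b_{2i}\,a_{2i+1}].$$

### 2.2 Unknown envelope, latitude and dimension

**Assumption R.** The envelope is strictly increasing, $p_k\neq0$ for all $k$, and $\mu$ has a density $f_{\mathcal L}$. In addition, at least one of the following holds:

- (a) $f_{\mathcal L}>0$ almost everywhere;
- (b) $\mathbf p$ is analytic on a neighbourhood of $[-1,1]$, and $\mathbf p'>0$ on $(-1,1)$.

**Theorem 1.** *Let $(d,\mathbf p,\mu)$ and $(\tilde d,\tilde{\mathbf p},\tilde\mu)$ satisfy Assumption R. If their 2-bands have the same law, then $d=\tilde d$, $\mu=\tilde\mu$, and $\mathbf p=\tilde{\mathbf p}$ almost everywhere.*

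Lemma 2 recovers $\kappa$ only up to an unknown change of variable. The proof shows that the geometry of the sphere forces this change of variable to be the identity. It relies on the following lemma.

**Lemma 3.** *Suppose that all $p_k$ are nonzero and that $\mu$ has a density. Suppose also that this density is positive almost everywhere, or that $\mathbf p$ is analytic near $[-1,1]$. If a finite signed measure $\nu$ satisfies $\kappa\nu=0$ $\mu$-a.e., then $\nu=0$. In particular, $K$ is injective.*

*Proof.* If $\mathbf p$ is analytic, the definition of $\kappa$ shows that $\kappa\nu$ is analytic on $(-1,1)$. So in both cases $\kappa\nu=0$ $\omega$-a.e. Integrating against $e_k$ and using (2) gives $p_k\int e_k\,d\nu=0$. Thus all moments of $\nu$ vanish. ∎

*Proof of Theorem 1.* Tildes denote the objects of the second model.

**Step 1: a change of variable.** By Lemmas 2 and 3, the two models give the same values to
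$$\int\mathbf p^j\,d\mu\qquad\text{and}\qquad\iint\mathbf p(r)^j\kappa(r,s)\mathbf p(s)^l\,\mu(dr)\mu(ds).$$
Finite measures on $[0,1]$ and $[0,1]^2$ are determined by their moments. Let $I=\{r:\mathbf p(r)\in\tilde{\mathbf p}([-1,1])\}$, and define the strictly increasing map $\phi=\tilde{\mathbf p}^{-1}\circ\mathbf p$ on $I$. The first family of moments gives $\mu(I)=1$ and $\phi_*\mu=\tilde\mu$. The second gives
$$\tilde\kappa(\phi(r),\phi(s))=\kappa(r,s)\tag{4}$$
for $\mu\otimes\mu$-almost every $(r,s)$.

**Step 2: extension to the whole interval.** We claim that, after possibly exchanging the models, $\omega(I)=1$ and (4) holds $\omega\otimes\omega$-a.e. If one model satisfies (a), we take it as the first and the claim is immediate.

Otherwise both satisfy (b). Then $I=[t_-,t_+]$ is a nondegenerate interval, and $\phi$ is continuous on $I$ and analytic in its interior. Analytic continuation in $r$, and then in $s$, extends (4) to $I\times I$.

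By the definition of $I$, we have $t_+=1$ or $\phi(t_+)=1$. If $t_+=1$, then for all $s\in I$,
$$\tilde\kappa(\phi(1),\phi(s))=\mathbf p(s)=\tilde{\mathbf p}(\phi(s))=\tilde\kappa(1,\phi(s)).$$
Lemma 3, applied to $\delta_{\phi(1)}-\delta_1$, gives $\phi(1)=1$. The other case is symmetric, so $t_+=\phi(t_+)=1$. At the left end we have $t_-=-1$ or $\phi(t_-)=-1$. Exchanging the models if needed, we get $I=[-1,1]$.

**Step 3: $\phi$ preserves the uniform latitude.** By (4) and (2) with $k=0$,
$$\tilde\kappa(\phi_*\omega)(\phi(r))=\kappa\omega(r)=p_0\qquad\text{for }\omega\text{-a.e. }r .$$
Since $\mu\ll\omega$, the function $\tilde\kappa(\phi_*\omega)$ equals $p_0$ $\tilde\mu$-a.e. Also $\tilde\kappa\tilde\omega=\tilde p_0$. Lemma 3 gives $\phi_*\omega/p_0=\tilde\omega/\tilde p_0$. Comparing total masses, $\phi_*\omega=\tilde\omega$.

**Step 4: $\phi$ is the identity.** By Step 3 and (2) with $k=1$, for $\omega$-a.e. $r$,
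$$\int\kappa(r,s)\phi(s)\,\omega(ds)=\int\tilde\kappa(\phi(r),s)\,s\,\tilde\omega(ds)=\tilde p_1\,\phi(r).$$
So $\phi$ is an eigenfunction of the operator in (2), with eigenvalue $\tilde p_1\ne0$. Only finitely many $p_k$ equal $\tilde p_1$, hence $\phi$ agrees almost everywhere with a polynomial.

After Step 3 the two models play symmetric roles, so $\phi^{-1}$ also agrees almost everywhere with a polynomial. The composition of these two polynomials is the identity, so both have degree one. An increasing affine map sending $\omega$ to $\tilde\omega$ preserves $[-1,1]$ and is therefore the identity.

It follows that $\omega=\tilde\omega$, so $d=\tilde d$. It also follows that $\mu=\tilde\mu$ and $\mathbf p=\tilde{\mathbf p}$ almost everywhere. ∎

**Remarks.**

- The eigenvalues need not be distinct, and case (a) needs no continuity.
- In case (b) the steps may be arbitrarily short. Every tested pair then lies in a small cap, yet the band determines the envelope up to antipodal distance.
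- Theorem 1 gives consistent estimators. Consider a class of models satisfying Assumption R, with bounded $d$ and continuous envelopes, that is compact for uniform convergence of $\mathbf p$ and weak convergence of $\mu$. The probabilities of finite patterns of the 2-band define a continuous injection on this class, so its inverse is continuous. Pattern frequencies converge almost surely by Lemma 1. A minimum distance estimator of $(d,\mathbf p,\mu)$ is therefore strongly consistent.

### 2.3 The smallest window for a known envelope

An envelope is *absolutely monotone* if $\mathbf p(t)=\sum_{j\ge0}c_j(1+t)^j$ on $[-1,1]$ with all $c_j\ge0$.

**Theorem 2.** *Let $d$ and $\mathbf p$ be known.*

1. *If $\mathbf p$ is absolutely monotone and is not a polynomial, then all $p_k$ are positive, and the law of the 2-band determines $\mu$ among all probability measures on $[-1,1]$.*
2. *If $\mathbf p$ is a polynomial of degree $D$, then the law of the $w$-band depends only on the first $Dw(w+1)/2$ moments of $\mu$.*

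*Proof.* Part 2 is proved in Appendix A. For part 1, formula (1) shows that the $k$-th eigenvalue of $(1+t)^j$ is positive for $k\le j$ and zero otherwise. Summing over $j$ gives $p_k>0$ and $\sum_kd_kp_k=\mathbf p(1)$. By (2) and continuity,
$$\kappa(r,s)=\sum_{k\ge0}p_ke_k(r)e_k(s),\tag{5}$$
with uniform convergence. If $Kh=0$, then $\sum_kp_k(\int e_kh\,d\mu)^2=0$, so $h=0$. Lemma 2 now determines $\mathbf p_*\mu$. This determines $\mu$, because $\mathbf p$ is strictly increasing. ∎

**Remark.** The Rayleigh envelopes $\exp(-\zeta(2-2t)^\eta)$ of [1] are strictly increasing. For $\eta\le1$ they are absolutely monotone, since $x\mapsto e^{-\zeta x^\eta}$ is completely monotone. For $\eta>1$, each $p_k$ is analytic in $\zeta$ and $p_k/p_0\to1$ as $\zeta\to\infty$, so no eigenvalue vanishes outside a countable set of $\zeta$. The three latitude functions in the experiments of [1, Section 5] satisfy (a).

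## 3 Nonparametric estimation of the latitude function

In this section $d$ and $\mathbf p$ are known, and we observe the band on the first $n$ nodes.

### 3.1 A bounded window excludes polynomial rates

For an integer $s\ge1$, let $\mathcal F_s$ be the set of probability measures $(1+g)\,\omega$ with $\max_{0\le j\le s}\|g^{(j)}\|_\infty\le1/2$.

**Theorem 3.** *Fix $w,s\ge1$ and an envelope of bounded variation. For $n$ large enough, every estimator $\hat\mu$ computed from the $w$-band satisfies*
$$\sup_{\mu\in\mathcal F_s}\mathbb E\,W_1(\hat\mu,\mu)\ge\exp\big(-C\sqrt{\log n}\big).$$

The theorem covers hard thresholds, whose eigenvalues decay only polynomially. The obstruction comes from the window: up to a vanishing error, the law of the band near $\omega$ depends on only $\exp(C\sqrt{\log n})$ real numbers. The proof is in Appendix B.

### 3.2 An estimator based on runs

For $0\le j<m$, define the run probabilities
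$$\theta_{m,j}(\mu)=\mathbb P\big(b_1=\dots=b_m=1,\ a_2+\dots+a_m=j\big).$$
Let $\hat\theta_{m,j}$ be the frequency of this event among its $n-m-1$ observed time shifts. Let $\hat\mu$ minimise, up to $1/n$,
$$\max_{j<m\le\log n}\big|\theta_{m,j}(\mu)-\hat\theta_{m,j}\big|$$
over all probability measures on $[-1,1]$.

**Theorem 4.** *Let $\mathbf p(t)=e^{\zeta(t-1)}$ with $\zeta>0$, and let $\ell_n=\log n/\log\log n$. For $n$ large enough,*
$$\sup_\mu\mathbb E\,W_1(\hat\mu,\mu)\le C\,\ell_n^{-1/2}.$$
*For each fixed $w$, every estimator computed from the $w$-band has maximal risk at least $c\,\ell_n^{-1}$, even over latitude functions bounded by $2$.*

The upper bound is proved in Appendix C and the lower bound in Appendix A. In finite-dimensional families such as histograms, the parametric rate is attained.

**Proposition 1.** *Let $\mathbf p$ be as in Theorem 2(1). Let $\mu=\sum_{i=1}^q\vartheta_i\mu_i$, where the $\mu_i$ are known linearly independent probability measures and all weights $\vartheta_i$ are positive. There is an integer $m_0$, independent of $\vartheta$, such that the minimum distance estimator based on $(\hat\theta_{m,j})_{j<m\le m_0}$ satisfies $\hat\vartheta-\vartheta=O_{\mathbb P}(n^{-1/2})$.*

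## 4 Application: testing for a Markovian dynamic

The test of $\mathbb H_0:\mu=\omega$ in [1] estimates the latitude from the whole graph and is calibrated by simulating the null model. One diagonal is enough, and neither $\mathbf p$ nor $d$ needs to be known.

Let $T_n=\sum_{i=1}^{n-3}b_ib_{i+1}$. Reject $\mathbb H_0$ when $T_n$ lies in the upper $\alpha$-tail of its distribution under a uniform permutation of $b_1,\dots,b_{n-2}$, randomising at the boundary. This is a version of the runs test of Wald and Wolfowitz [16].

**Proposition 2.** *The test has level exactly $\alpha$ for every $\mathbf p$ and $d$. Its power tends to one for every model with $\mu\ne\omega$ that satisfies the hypotheses of Lemma 3.*

*Proof.* Under $\mathbb H_0$ we have $K1=p_0$. Lemma 1 then gives $\mathbb E\prod_{i\in S}b_i=p_0^{|S|}$ for every finite set $S$. So the $b_i$ are i.i.d. and the level is exact.

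Let $\bar b$ be the mean of the $b_i$. Under a uniform permutation, $T_n/n$ has mean $\bar b^2+O(1/n)$ and variance $O(1/n)$, uniformly in the sequence. For the observed sequence, almost surely,
$$T_n/n-\bar b^2\longrightarrow\langle1,K^21\rangle-\langle1,K1\rangle^2=\operatorname{Var}_\mu(\kappa\mu).$$
If this variance is zero, then $\kappa\mu$ equals a constant $\lambda$ $\mu$-a.e. Lemma 3 gives $\mu=(\lambda/p_0)\,\omega$, that is, $\mu=\omega$. So the limit is positive under the alternative. ∎

Monotonicity plays no role here. If $f_{\mathcal L}>0$, the proposition covers the envelope $\mathbf 1_{t\ge\tau}$ for all but countably many $\tau$, since each $p_k$ has finitely many zeros as a function of $\tau$.

## 5 Discussion

### 5.1 The condition on the eigenvalues

In Theorem 1, it is not enough that infinitely many $p_k$ be nonzero. Take $d=4$, so that $e_k(\cos\gamma)=\sin((k+1)\gamma)/\sin\gamma$. For small $\varepsilon>0$, the envelope
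$$\mathbf p(t)=\frac12+\frac t4+\varepsilon\sum_{j\ge1}\frac{e_{14j-1}(t)}{j!}$$
is entire, strictly increasing and not a polynomial. The expansion (5) holds. By (3), the law of the 2-band therefore depends only on the integrals $\int e_ie_je_l\,d\mu$ with $i+1,j+1,l+1\in\{1,2\}\cup14\mathbb N$.

No signed sum of three elements of this set is congruent to $7$ modulo $14$. Hence $\omega$ and $(1+\sin\gamma\sin7\gamma)\,\omega$, where $t=\cos\gamma$, give the same integrals and the same 2-band.

### 5.2 Future research directions

The exponents $1/2$ and $1$ in Theorem 4 do not match, and we have not determined the right one. For an unknown envelope we prove consistency but no rate. We make no claim about the cost of computing the minimum distance estimators.

Theorem 1 does not cover hard thresholds. For them a support condition is necessary: if the connection radius is $\rho$ and all steps are shorter than $\rho/w$, the $w$-band is identically one. We do not know whether two diagonals identify every positive latitude function for a generic radius.

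## Guidelines for the Appendix

Appendices A and B contain the negative results. Appendices C and D contain the guarantees for the estimators. Both lower bounds use Le Cam's two-point inequality: if the observations under $\mu$ and $\tilde\mu$ are at total variation distance $v$, every estimator has risk at least $(1-v)W_1(\mu,\tilde\mu)/2$ at one of the two.

## A Proofs of Theorem 2(2) and of the lower bound in Theorem 4

**Dependence on one step.** Let $o$ be the first basis vector of $\mathbb R^d$, and let $R(\gamma)$ be the rotation by $\gamma$ in the plane of the first two coordinates. The walk can be realised as
$$X_i=O_io,\qquad O_{i+1}=O_iH_iR(\gamma_i).$$
Here $O_1$ is Haar distributed on the orthogonal group, the $H_i$ are Haar distributed on the stabiliser of $o$, and $\gamma_i=\pm\arccos r_i$ with a fair sign. All these variables are independent.

Fix an index $h$ and condition on all of them except $\gamma_h$. Only the pairs with $i\le h<j$ are affected by $\gamma_h$, and the band contains at most $B=w(w+1)/2$ such pairs. For each of them there are unit vectors $v,v'$ with
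$$\langle X_i,X_j\rangle=\langle v,R(\gamma_h)v'\rangle=\lambda+\lambda'\cos(\gamma_h-\gamma^0),\qquad|\lambda|+|\lambda'|\le1 .$$
The conditional probability $F(\gamma_h)$ of a given pattern on these pairs is thus a product of at most $B$ factors $\mathbf p$ or $1-\mathbf p$, evaluated at such expressions.

If $\mu$ and $\tilde\mu$ share their first $N$ moments, the two laws of $\gamma_h$ share their Fourier coefficients of orders $|l|\le N$. We pass from $\mu$ to $\tilde\mu$ by changing the law of one step at a time.

**Polynomial envelopes.** Here $F$ is a trigonometric polynomial of degree at most $DB$. With $N=DB$, none of the changes affects the law of the band. This proves Theorem 2(2).

**The Gaussian envelope.** Here $F$ is entire, and $|F|\le(2e^{\zeta N})^B$ on the strip $|\operatorname{Im}\gamma|\le\log N$. Its $l$-th Fourier coefficient is therefore at most $(2e^{\zeta N})^BN^{-|l|}$ in modulus. Sum over $|l|>N$, over the at most $2^B$ patterns, and over the steps. The total variation distance between the two bands is at most
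$$2n\,(4e^{\zeta N})^BN^{-N},$$
which tends to $0$ for $N=\lceil2\ell_n\rceil$.

Let $\mu_\pm$ be the law of $\cos\gamma$, where $\gamma$ has density $\frac2\pi\sin^2\gamma\,\big(1\pm\cos((N+3)\gamma)\big)$ on $[0,\pi]$. Both latitude functions are bounded by $4/\pi$. The difference of the two densities of $\gamma$ is
$$\tfrac1\pi\big(2\cos((N+3)\gamma)-\cos((N+1)\gamma)-\cos((N+5)\gamma)\big),$$
so the first $N$ moments agree. With $T_k$ denoting the Chebyshev polynomials, the function
$$\frac{T_{N+3}}{2(N+3)}-\frac{T_{N+5}}{2(N+5)}$$
has derivative $-T_{N+4}$, so it is 1-Lipschitz. Integrating it against $\mu_+-\mu_-$ gives $W_1(\mu_+,\mu_-)\ge1/(2N+6)$. Le Cam's inequality concludes the proof. ∎

## B Proof of Theorem 3

Set $L=\sqrt{\log n}$, $\delta=e^{-L}$ and $m=2w\lceil3L\rceil$.

**Step 1: an enriched observation.** Partition the sphere into at most $(C/\delta)^d$ cells of geodesic diameter at most $\delta$. Let $p_-(x,y)$ and $p_+(x,y)$ be the infimum and supremum of $\mathbf p(\langle\cdot,\cdot\rangle)$ over the product of the cells of $x$ and $y$.

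The difference $p_+-p_-$ is at most the variation of $\mathbf p\circ\cos$ within $2\delta$ of the geodesic distance between $x$ and $y$. This distance has a bounded density under $\pi\otimes\pi$, so
$$\iint(p_+-p_-)\,d\pi\,d\pi\le C\delta.\tag{6}$$

For a polynomial $g$ with $\int g\,d\omega=0$ and $\|g\|_\infty\le1$, let $\mu_g=(1+\delta g)\,\omega$. Generate the model with latitude $\mu_g$ as follows.

- Flag each step independently with probability $\delta$. A flagged step has latitude $(1+g)\omega$, and an unflagged step has latitude $\omega$.
- With independent uniform variables $U_{ij}$, set $A_{ij}=\mathbf 1\{U_{ij}\le\mathbf p(\langle X_i,X_j\rangle)\}$. Flag a pair of the band if $p_-(X_i,X_j)<U_{ij}\le p_+(X_i,X_j)$.

The *record* consists of the band and all flags. Its law is denoted by $P_g$.

**Step 2: factorisation.** Call the cut between $h$ and $h+1$ *clean* if that step is unflagged and no flagged pair satisfies $i\le h<j$. The clean cuts divide the nodes into *blocks*.

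The probability of a record is the integral against $\pi^{\otimes n}$ of a product of factors. A step contributes $1-\delta$ if unflagged and $\delta(1+g(\langle x_h,x_{h+1}\rangle))$ if flagged. A pair contributes $p_-$ or $1-p_+$ if unflagged, and $\mathbf p-p_-$ or $p_+-\mathbf p$ if flagged.

Every factor that links different blocks is unflagged. It does not involve $g$, and it depends only on the cells of the first $w$ and last $w$ nodes of each block. Once these cells are fixed, the integral factorises over the blocks.

So the probability of a record is a polynomial, with coefficients independent of $g$, in block integrals $J_\beta(g)$. The index $\beta$ specifies the length of a block, its internal entries and flags, and its boundary cells. Let $N-1$ be the number of indices of length at most $m$. Then
$$N-1\le m\,(2\cdot4^w)^m(C/\delta)^{2wd}\le e^{CL}.$$

**Step 3: two latitudes with the same block integrals.** The set
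$$\{g\in\operatorname{span}(e_1,\dots,e_N):\|g\|_\infty=N^{-2s}\}$$
is the sphere of an $N$-dimensional normed space. The integrals $J_\beta$ of length at most $m$ map it continuously to $\mathbb R^{N-1}$. By the Borsuk–Ulam theorem, some $g$ has the same image as $-g$.

For this $g$, the laws $P_g$ and $P_{-g}$ agree on every record whose blocks have length at most $m$. Their total variation distance is therefore at most the $P_g$-probability of a longer block.

**Step 4: long blocks are rare.** A longer block contains $\lceil3L\rceil$ unclean cuts spaced $2w$ apart. Whether a cut is clean depends only on the variables attached to the $w$ nodes on either side of it. These groups of nodes are disjoint, and together they form at most $m$ consecutive nodes.

Under $P_0$ the corresponding events are independent, and each has probability at most $C\delta$ by (6). Passing to $P_g$ multiplies the joint density of the variables involved by at most $2^m$. A union bound over the position of the first cut gives
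$$\mathrm{TV}(P_g,P_{-g})\le n\,2^m(C\delta)^{\lceil3L\rceil}\le e^{-2L^2+CL}\longrightarrow0 .$$

**Step 5: separation.** Markov's inequality for polynomials gives $\|g^{(j)}\|_\infty\le N^{2j}\|g\|_\infty\le1$ for $j\le s$. Hence $\mu_{\pm g}\in\mathcal F_s$, and $g$ is 1-Lipschitz. By Cauchy–Schwarz, $\|g\|_\infty^2\le(\sum_{k\le N}d_k)\int g^2d\omega$. Therefore
$$W_1(\mu_g,\mu_{-g})\ge2\delta\int g^2\,d\omega\ge c\,\delta N^{-4s-d}\ge e^{-CL}.$$
The band is a function of the record, so Le Cam's inequality concludes the proof. ∎

## C Proof of the upper bound in Theorem 4

For $y\in[0,1]$, let $V=1+y\mathbf p$, viewed also as a multiplication operator. The operator $K_y=V^{1/2}KV^{1/2}$ is positive by (5). Let $\sigma_y$ be its spectral measure at the vector $V^{-1/2}$. By (3), for $m\ge1$,
$$\alpha_m(y):=\sum_{j<m}(1+y)^j\theta_{m,j}=\langle1,K(VK)^{m-1}1\rangle=\int\lambda^m\,\sigma_y(d\lambda).\tag{7}$$
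The runs thus give all moments of $\sigma_y$ except its total mass, which is
$$S(y)=\int\frac{d\mu}{1+y\mathbf p}.$$
We recover this mass by extrapolating (7) to $m=0$.

**Lemma 4.** *Let $N$ be large enough, depending on $d$ and $\zeta$. If $|\theta_{m,j}(\mu)-\theta_{m,j}(\tilde\mu)|\le N^{-13N^2}$ for all $j<m\le6N$, then $W_1(\mu,\tilde\mu)\le C/N$.*

*Proof.* By (1), $\log p_k=-k\log k+O(k)$. By (5), $K_y=\sum_kp_k\,\psi_k\otimes\psi_k$, where $\psi_k=V^{1/2}e_k$ and $\|\psi_k\|^2\le2d_k$. Set $\delta=N^{-2N}$.

**Step 1: few large eigenvalues.** We have $\sum_{k\ge3N}2d_kp_k<\delta$. So $K_y$ has at most $3N$ eigenvalues in $[\delta,\infty)$.

**Step 2: little mass on small eigenvalues.** The function $1/V$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}t|<\pi/(2\zeta)$. By Bernstein's approximation theorem, there is a polynomial $h=\sum_{k\le N}h_ke_k$ with $\|h-1/V\|_\infty\le Ce^{-cN}$, uniformly in $y$. In particular $\sum_kh_k^2\le4$.

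For a unit vector $v$ in the spectral subspace of $K_y$ for $[0,\delta)$, Cauchy–Schwarz gives
$$\langle v,V^{1/2}h\rangle^2\le\Big(\sum_{k\le N}\frac{h_k^2}{p_k}\Big)\langle v,K_yv\rangle\le\frac{4\delta}{\min_{k\le N}p_k}\le e^{-N}.$$
Since $V^{1/2}h$ is within $Ce^{-cN}$ of $V^{-1/2}$, we get $\sigma_y([0,\delta))\le Ce^{-cN}$.

**Step 3: extrapolation.** Let
$$R(\lambda)=\prod_i(1-\lambda/\lambda_i)=1+\sum_{m\ge1}R_m\lambda^m,$$
where the product runs over the at most $6N$ eigenvalues $\lambda_i\ge\delta$ of $K_y$ and $\tilde K_y$. The polynomial $R$ vanishes at these eigenvalues and takes values in $[0,1]$ on $[0,\delta)$. Hence
$$0\le S(y)+\sum_{m\ge1}R_m\alpha_m(y)=\int R\,d\sigma_y\le Ce^{-cN},$$
and the same holds for $\tilde\mu$. Moreover $|\alpha_m-\tilde\alpha_m|\le2^mN^{-13N^2}$ and $\sum_m2^m|R_m|\le(1+2/\delta)^{6N}$. So $\Delta=S-\tilde S$ satisfies, on $[0,1]$,
$$|\Delta|\le Ce^{-cN}+3^{6N}N^{-N^2}\le Ce^{-cN}.$$

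**Step 4: inversion.** The function $\Delta$ is holomorphic and bounded by $4$ on $\{\operatorname{Re}y>-1/2\}$. In this half-plane, the harmonic measure of the segment $[0,1]$ is bounded below on the disc $|y|\le1/4$. The two-constants theorem gives $|\Delta|\le Ce^{-c_1N}$ on that disc, for some $c_1>0$. By Cauchy's estimates, the $j$-th moments of $\mathbf p_*\mu$ and $\mathbf p_*\tilde\mu$ differ by at most $C4^je^{-c_1N}$.

By Jackson's theorem, a 1-Lipschitz function on $[0,1]$ that vanishes at $0$ is within $C/J$ of a polynomial of degree $J$. Expanding in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C6^J$. Thus
$$W_1(\mathbf p_*\mu,\mathbf p_*\tilde\mu)\le C/J+C\,24^Je^{-c_1N}.$$
Take $J=\lfloor c_1N/4\rfloor$. Since $\mathbf p^{-1}$ is Lipschitz, the lemma follows. ∎

By Lemma 1, the indicators averaged in $\hat\theta_{m,j}$ form an $m$-dependent sequence, so $\operatorname{Var}\hat\theta_{m,j}\le C\log n/n$. By Chebyshev's inequality, all the $\hat\theta_{m,j}$ with $m\le\log n$ are within $n^{-1/4}$ of their means, except on an event of probability $O(n^{-1/2}\log^3n)$.

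Outside that event, $|\theta_{m,j}(\hat\mu)-\theta_{m,j}(\mu)|\le3n^{-1/4}$ for all $j<m\le\log n$. Take $N=\lfloor\sqrt{\ell_n}/6\rfloor$. Then $13N^2\log N\le\frac{13}{72}\log n$, so Lemma 4 applies for large $n$ and gives $W_1(\hat\mu,\mu)\le C\ell_n^{-1/2}$. On the exceptional event we use $W_1\le2$. ∎

## D Proof of Proposition 1

The run probabilities are polynomials in $\vartheta$. We show that they separate parameters and tangent directions. We keep the notation of (7), which holds for every envelope in Theorem 2(1).

**Parameters.** The moments (7) determine $\sigma_y$ on $(0,\infty)$. Since $K_y$ is injective, $\sigma_y$ has no atom at $0$. So the runs determine $S(y)$ for all $y\in[0,1]$, and hence $\mathbf p_*\mu$, $\mu$ and $\vartheta$.

**Directions.** Let $\dot\mu=\sum_i\dot\vartheta_i\mu_i$ be a direction along which every $\theta_{m,j}$ has zero derivative at $\vartheta$. All weights are positive, so $\dot\mu$ has a bounded density with respect to $\mu$. Define
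$$\Phi(r)=\big(\sqrt{p_k}\,e_k(r)\big)_{k\ge0}\in\ell^2,\qquad v=\int\Phi\,d\mu,\qquad G=\int V\,\Phi\otimes\Phi\,d\mu .$$
Then $\alpha_m(y)=\langle v,G^{m-1}v\rangle$. For $z>0$, let $F_z=\langle v,(z+G)^{-1}v\rangle$. Its derivative along $\dot\mu$ is
$$\dot F_z=\int(2h_z-Vh_z^2)\,d\dot\mu,\qquad h_z=\langle\Phi,(z+G)^{-1}v\rangle .$$
For $z>2$ we have $F_z=\sum_{m\ge1}(-1)^{m-1}z^{-m}\alpha_m(y)$, so $\dot F_z=0$. By analyticity, $\dot F_z=0$ for all $z>0$.

Let $\Psi:\ell^2\to L^2(\mu)$ be given by $\Psi x=V^{1/2}\langle\Phi,x\rangle$. Then $G=\Psi^*\Psi$, $K_y=\Psi\Psi^*$ and $v=\Psi^*V^{-1/2}$, so
$$V^{1/2}h_z=K_y(z+K_y)^{-1}V^{-1/2}.$$
Since $K_y$ is injective, $h_z\to1/V$ in $L^2(\mu)$ as $z\to0$. Therefore $\int(1+y\mathbf p)^{-1}d\dot\mu=0$ for all $y\in[0,1]$. This forces $\dot\mu=0$, and so $\dot\vartheta=0$.

**Conclusion.** Apply Hilbert's basis theorem to the polynomials $\theta_{m,j}(\vartheta)-\theta_{m,j}(\vartheta')$, and to the polynomials $\nabla\theta_{m,j}(\vartheta)\cdot\dot\vartheta$. It yields one $m_0$ such that $(\theta_{m,j})_{j<m\le m_0}$ is injective on the closed simplex and has an injective differential in its interior. The corresponding frequencies have errors $O_{\mathbb P}(n^{-1/2})$. Compactness gives the consistency of $\hat\vartheta$, and the injective differential gives the rate. ∎
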